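# A Transition at Twice the Capacity in the High-SNR Entropy-Constrained Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power-constrained Gaussian channel with an input entropy budget $h$, when the signal-to-noise ratio (SNR) tends to infinity and $h$ exceeds the unconstrained capacity $C$ by a diverging amount. For fixed $h$, Girish, Shamai and Telatar showed that a discrete Gaussian is the best fixed input at high SNR. We show that in our regime its gap to $C$ is asymptotically the smallest possible if and only if $h-2C\to-\infty$. Warped lattices beat it by an explicit constant factor when $h-2C$ converges, and by an unbounded factor when $h-2C\to\infty$. If also $h=o(\sqrt{\mathsf{snr}})$, we determine the smallest gap over all inputs up to a factor $1+o(1)$.

## 1 Introduction

Let $Y=X+Z$ be the output of a channel whose noise $Z\sim\mathcal N(0,1/\mathsf{snr})$ is independent of the input $X$. With unit input power, the capacity is $C=\frac12\log(1+\mathsf{snr})$. To model a transmitter fed through a rate-limited link, Girish, Shamai and Telatar [GST25] introduced the entropy-constrained capacity
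$$C_H(h,\mathsf{snr})=\sup\{I(X;Y):\ \mathbb E[X^2]\le1,\ H(X)\le h\}.$$

In [GST26] they fix $h$ and let $\mathsf{snr}\to\infty$. They show that a discrete Gaussian has the largest minimum distance $\mathsf d_h$ among inputs of entropy $h$ and unit power. It follows that this input eventually beats every fixed competitor, and that $h-C_H$ decays with exponent at least $\mathsf d_h^2/8$. They then examine large $h$, after taking the limit in SNR.

We ask how far this optimality extends when the entropy budget and the competing inputs may both change with the SNR. Once $h>C$, the ceiling on the mutual information is $C$ rather than $h$, so the quantity to minimize is $C-I(X;Y)$. We answer the question when $h-C\to\infty$. A lower bound shows that the discrete Gaussian cannot be improved, even by a constant factor, while $h$ stays far below $2C$. A construction with unequally spaced atoms shows that it can be improved from $h=2C+O(1)$ onwards. The two bounds match whenever $h=o(\sqrt{\mathsf{snr}})$, which includes $h=\nu C$ for every fixed $\nu>1$.

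### 1.1 Prior work

The best published lower bound on $C-C_H$ at large entropy that we know of is due to Calmon, Polyanskiy and Wu [CPW18]. As noted in [GST25, Proposition 2], their results give, at fixed SNR and large $h$,
$$\exp(-c_1e^{4h})\le C-C_H\le c_2\exp(-c_3e^{h}),$$
with constants depending on the SNR. Discrete Gaussian signaling is classical [KP93]. Ling and Belfiore [LB14] bound its gap to capacity by a multiple of the flatness factor of the lattice. For a constraint on the number of atoms, exponential bounds on the gap are given in [WV10, MWY24]. These results are too coarse to decide whether the discrete Gaussian has the smallest gap at a given entropy.

Our tools have classical origins. A warped lattice is a trapezoidal rule after a change of variable [TW14]. Our basic warp imitates the semicircular node density of rescaled Gauss–Hermite rules, which have been used for Gaussian kernels in [KOG21]. Bounding an atom by integrating a square is the Chebyshev–Markov–Stieltjes method [Sze75], and our squares are modeled on de Branges' reproducing kernels [dB68]. The Gaussian-damped sinc kernel in Lemma 5 is familiar from sampling theory [SS07]. The logistic density below is a limiting form of the kernel in Hirschman's three-lines theorem [Hir52].

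### 1.2 Notation

Logarithms are natural. Differential entropy is $h_{\rm d}$ and relative entropy is $D(\cdot\|\cdot)$. The centered Gaussian density of *variance* $v$ is $\varphi_v$, and $\varphi=\varphi_1$. Throughout, $G\sim\mathcal N(0,1)$, and $S$ is an independent logistic variable with density
$$\ell(z)=\tfrac\pi4\operatorname{sech}^2(\pi z/2).$$
Thus $\mathbb E[e^{ikS}]=k/\sinh k$, $\mathbb E[S^2]=1/3$ and $h_{\rm d}(S)=2-\log\pi$. The density of $tS$ is $\ell_t$.

Limits are taken along an arbitrary sequence of pairs $(h,\mathsf{snr})$, and estimates are asserted for its sufficiently late terms. Error terms are uniform in the variables $u,x,z$. They, and the generic constant $K$, may depend on fixed auxiliary parameters.

## 2 Main results

The discrete Gaussian of [GST26] puts mass $e^{-\lambda_hj^2-L(\lambda_h)}$ at $\mathsf d_hj$ for $j\in\mathbb Z$. Here $L(\lambda)=\log\sum_je^{-\lambda j^2}$, the parameter $\lambda_h$ solves $L(\lambda)-\lambda L'(\lambda)=h$, and $\mathsf d_h$ makes the power one. Write
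$$\Delta(X)=C-I(X;Y),\qquad \Delta^*=C-C_H(h,\mathsf{snr}),$$
and let $\Delta_{\rm DG}$ be the gap of this discrete Gaussian. Our results involve the parameters
$$\kappa=\frac{2\pi}{e}\,e^{2(h-C)},\qquad t=\sqrt{\frac{2\pi}e}\;e^{h-2C},\qquad \kappa^*=\kappa\,\rho\coth\rho,\quad\text{where }\ \sinh\rho=\frac1{\sqrt{2\,\mathsf{snr}}}.$$

**Theorem 1 (Exact gap to capacity).** *Suppose that $\mathsf{snr}\to\infty$, $h-C\to\infty$ and $h=o(\sqrt{\mathsf{snr}})$. Then*
$$C-C_H(h,\mathsf{snr})=(1+o(1))\exp\big(-\kappa^*+h_{\rm d}(G+tS)-h_{\rm d}(G)\big).$$

*Proof.* See Sections 3.2 and 3.4. ∎

The comparison with the discrete Gaussian needs no upper bound on $h$.

**Theorem 2 (Transition at $h=2C$).** *Suppose that $\mathsf{snr}\to\infty$ and $h-C\to\infty$. Then $\Delta_{\rm DG}=(1+o(1))e^{-\kappa}$, and*
$$\frac{\Delta_{\rm DG}}{\Delta^*}\longrightarrow\begin{cases}\exp D(G+\tau S\,\|\,G)&\text{if }t\to\tau\in[0,\infty),\\ \infty&\text{if }t\to\infty.\end{cases}$$
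*In particular, $\Delta_{\rm DG}/\Delta^*\to1$ if and only if $h-2C\to-\infty$.*

*Proof.* See Section 3.5. ∎

**Corollary 1 (Size of the improvement).** *Under the assumptions of Theorem 1,*
$$1-o(1)\le\frac{\Delta_{\rm DG}}{\Delta^*}\cdot\frac{\sqrt{1+t^2/3}}{e^{\kappa^*-\kappa}}\le1.015,\qquad\text{and}\qquad\kappa^*-\kappa=(1+o(1))\frac{t^2}6 .$$
*Hence $\log\Delta^*\sim\log\Delta_{\rm DG}$. If also $h-2C\to\infty$, then $\log(\Delta_{\rm DG}/\Delta^*)\sim\frac{\pi}{3e}e^{2(h-2C)}$.*

*Proof.* See Section 3.5. ∎

For $h-2C$ equal to 0, 1, 2 and 3 bits, the limiting ratios are about $1.1$, $2.3$, $130$ and $7\times10^9$.

Here is an informal explanation of the threshold. Discreteness leaves a small ripple on the output density. The proof shows that the logarithm of its amplitude, averaged over a window of width $t$, determines the local spacing of the atoms. When $t\ll1$ this relation is local, and equal spacing is best. When $t$ reaches the width of the input distribution, which happens at $h=2C+O(1)$, warping can shrink the ripple where the output is likely and enlarge it where the output is unlikely.

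## 3 Technical details

Section 3.1 computes the gap and entropy of a warped lattice. Section 3.2 chooses the warp and proves the upper bound in Theorem 1. Section 3.3 bounds each atom of an arbitrary input, and Section 3.4 averages this estimate to prove the lower bound. Section 3.5 treats the discrete Gaussian.

We always assume that $\mathsf{snr}\to\infty$ and $\kappa\to\infty$. Put
$$v=\frac1{1+\mathsf{snr}},\qquad r=1-v,\qquad \omega=\sqrt{2\pi/e}\;e^h,\qquad\Lambda=1+t .$$
Then $t=\omega v$, $\kappa=\omega t$ and $t^2=\kappa v=o(\kappa)$. Expanding $\rho\coth\rho$ gives
$$\kappa^*-\kappa=(1+o(1))\,t^2/6.\tag{1}$$

For a discrete input $X$ with law $P$, define
$$U=rY,\qquad\mu(dx)=\frac{P(dx)}{\varphi(x)},\qquad m(x)=\frac\omega{2\pi}\mu(\{x\}),\qquad\varepsilon=\mu*\varphi_v-1.$$
Since $\varphi(x)\varphi_{rv}(u-rx)=\varphi_r(u)\varphi_v(u-x)$, the density of $U$ is $\varphi_r(1+\varepsilon)$. Let $\Psi(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\ge0$. From $\Delta(X)=\frac12\log(2\pi er)-h_{\rm d}(U)$ and $h=\frac12\log(2\pi e)+\log\frac\omega{2\pi}$, we obtain
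$$\Delta(X)=\int\varphi_r\Psi(\varepsilon)\,du+\frac r2\big(1-\mathbb E[X^2]\big),\tag{2}$$
$$H(X)=h-\mathbb E[\log m(X)]-\frac12\big(1-\mathbb E[X^2]\big).\tag{3}$$
The integral in (2) equals $D(Y\|G+Z)$.

### 3.1 Warped lattices

Let $\Sigma=\{x\in\mathbb C:|\operatorname{Im}x|\le2t\}$. A *phase* is a function $\theta$, depending on $(h,\mathsf{snr})$, that is analytic on $\Sigma$, real on $\mathbb R$, and satisfies $\sup_\Sigma|\theta'/\omega-1|\to0$. In particular, $\operatorname{Im}\theta(x)=(1+o(1))\,\omega\operatorname{Im}x$ on $\Sigma$.

**Lemma 1 (Saddle point).** *Let $\theta$ be a phase and $u\in\mathbb R$. The equation $x=u+iv\theta'(x)$ has a unique solution $x_u$ in the disc $|x-u-it|\le t/2$, and $x_u=u+it+o(t)$. Define*
$$\Phi_\theta(u)=i\theta(x_u)-\frac{(x_u-u)^2}{2v}.$$

*(a) We have $\operatorname{Re}\Phi_\theta(u)=-\kappa/2+o(\kappa)$ and $\Phi_\theta'(u)=i\theta'(x_u)$. For $|\operatorname{Im}x|\le3t/2$,*
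$$i\theta(x)-\frac{(x-u)^2}{2v}=\Phi_\theta(u)-(1+o(1))\frac{(x-x_u)^2}{2v}.$$

*(b) If $\theta+\eta$ is also a phase, then $\operatorname{Re}\Phi_\theta(u)-\operatorname{Re}\Phi_{\theta+\eta}(u)=\operatorname{Im}\eta(x')$ for some $x'=u+it+o(t)$.*

*(c) For smooth $w$ with $w,w'\in L^1$, we have $\big|\int we^{\pm2i\operatorname{Im}\Phi_\theta}du\big|\le o(1)\|w\|_1+\|w'\|_1/\omega$.*

*The definition of $\Phi_\theta(u)$ and part (b) require the phase conditions only on $\Sigma\cap\{|\operatorname{Re}x-u|\le2t\}$.*

*Proof.* Cauchy's estimate gives $v\theta''=o(1)$ for $|\operatorname{Im}x|\le3t/2$. So $x\mapsto u+iv\theta'(x)$ is a contraction of the disc, with image within $o(t)$ of the center. Its fixed point is a critical point of $i\theta(x)-(x-u)^2/2v$. Substitution, differentiation and Taylor's formula give (a).

Criticality also shows that the derivative of $\Phi_{\theta+s\eta}(u)$ in $s\in[0,1]$ is $i\eta$ evaluated at the corresponding saddle. The mean value theorem gives (b). These arguments are local in $x$.

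For (c), let $\psi=\operatorname{Im}\Phi_\theta$. By (a), $\psi'/\omega=1+o(1)$. Replace $w$ by $w\psi'/\omega$ and integrate by parts. ∎

Given a phase $\theta$, let $x_j\in\mathbb R$ solve $\theta(x_j)=2\pi j$ for $j\in\mathbb Z$. Give $x_j$ probability proportional to $\varphi(x_j)/\theta'(x_j)$, and rescale to unit second moment. Call the resulting input $X_\theta$.

**Lemma 2 (Entropy and gap of a warped lattice).** *For every phase $\theta$,*
$$H(X_\theta)\le h+\int\varphi\Big(\frac{\theta'}\omega-1\Big)dx+O(e^{-3\kappa/2}),$$
$$\Delta(X_\theta)=\int\varphi_r\,e^{2\operatorname{Re}\Phi_\theta}\big(1+\cos(2\operatorname{Im}\Phi_\theta)+o(1)\big)\,du .$$

*Proof.* Let $\mu_\theta$ have mass $2\pi/\theta'(x_j)$ at each $x_j$. For Schwartz functions $f$, Poisson summation in the variable $\theta(x)$ gives
$$\int f\,d\mu_\theta=\sum_{n\in\mathbb Z}\int fe^{in\theta}dx.\tag{4}$$
First take $f$ to be $\varphi$, $x^2\varphi$ or $\varphi\theta'/\omega$. For $n\ne0$, move the integral to $\operatorname{Im}x=2t\operatorname{sgn}n$. On that line, $\int|f|\le K(1+t^2)e^{2t^2}=e^{o(\kappa)}$ and $|e^{in\theta}|\le e^{-(2-o(1))|n|\kappa}$. Hence $\int f\,d\mu_\theta=\int f\,dx+O(e^{-3\kappa/2})$.

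In particular, the total mass and second moment of $\varphi\mu_\theta$ are both $1+O(e^{-3\kappa/2})$. The entropy bound follows from (3) and $\log y\le y-1$, since rescaling preserves entropy.

Next take $f(x)=\varphi_v(x-u)$. Moving to $\operatorname{Im}x=\pm t$ shows that the terms with $|n|\ge2$ total at most $e^{-3\kappa/2+o(\kappa)}$. For $n=1$, move to the horizontal line through $x_u$. By Lemma 1(a), the integral is $(1+o(1))e^{\Phi_\theta(u)}$. So before rescaling, the normalized input has
$$\varepsilon=2e^{\operatorname{Re}\Phi_\theta}\big(\cos\operatorname{Im}\Phi_\theta+o(1)\big).$$
This tends to zero uniformly, so we may use $\Psi(\varepsilon)=(1+o(1))\varepsilon^2/2$ in (2).

Finally, multiplying an input by $c>0$ changes the mutual information by at most $|\log c|$. Indeed, $I(X;X+Z/c)$ increases with $c$, while $h_{\rm d}(X+Z/c)$ decreases. The rescaling and the last term of (2) therefore contribute $O(e^{-3\kappa/2})$. This is absorbed in the error term, because $e^{2\operatorname{Re}\Phi_\theta}=e^{-\kappa+o(\kappa)}$. ∎

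We can adjust the ripple as follows. Fix a real trigonometric polynomial $B$, of any period, and define
$$b(u)=B(u/\Lambda),\qquad\eta_B'=\frac1{2t}\,b*\ell_t,\qquad\eta_B(0)=0.$$
Convolution with $\ell_t$ multiplies $e^{iku}$ by $kt/\sinh(kt)$. Hence $t\eta_B'$ is bounded on $\Sigma$, and
$$2\operatorname{Im}\eta_B(u+it)=\int_{-t}^t\eta_B'(u+iy)\,dy=b(u).$$
So $\theta+\eta_B$ is a phase whenever $\theta$ is. Using Lemma 1(b), we get
$$2\operatorname{Re}\Phi_{\theta+\eta_B}=2\operatorname{Re}\Phi_\theta-b+o(1),\qquad\int\varphi\,\frac{\eta_B'}\omega\,dx=\frac{\mathbb E[b(G+tS)]}{2\kappa}.\tag{5}$$

### 3.2 Choice of warp and upper bound

Until the end of Section 3.4, assume that $h=o(\sqrt{\mathsf{snr}})$. Since $\log\kappa\le2h+1$ and $\Lambda^2\le2(1+\kappa v)$, this gives
$$\Lambda^2\log^2\kappa=o(\kappa).\tag{6}$$

We first construct a phase for which $\varphi_re^{2\operatorname{Re}\Phi}$ is nearly constant on a long interval. For fixed $\delta\in[0,1)$, let $a^2=\kappa(2-v)$ and define
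$$\chi(x)=\frac1{1+\kappa^{-2}\cosh\frac{x}{10\Lambda}},\qquad\vartheta_\delta'(x)=\omega\sqrt{1-\Big(1-\frac\delta{\Lambda^2}\Big)\frac{\chi(x)x^2}{a^2}},\qquad\vartheta_\delta(0)=0.$$

**Lemma 3 (A flattening phase).** *The function $\vartheta_\delta$ is a phase. Write*
$$2\operatorname{Re}\Phi_{\vartheta_\delta}(u)=-\kappa^*+\frac{u^2}{2r}-R_\delta(u).$$
*Then $R_\delta(u)\ge\delta\big(\frac{u^2}{4\Lambda^2}-80\big)-o(1)$ for all $u$, and $R_0(u)=o(1)$ for $|u|\le4\Lambda\log\kappa$.*

*Proof.* On $\Sigma$, the argument of $\cosh\frac x{10\Lambda}$ lies in $[-\frac15,\frac15]$. So $\chi$ and $1-\chi$ have arguments in this interval and moduli at most one. With $y=|\operatorname{Re}x|/\Lambda$, we also have
$$|\chi|\le3\kappa^2e^{-y/10},\qquad|1-\chi|\le\kappa^{-2}e^{y/10}.\tag{7}$$
By (6) and (7), $\chi x^2=o(1)$ for $y\ge39\log\kappa$, and $\chi x^2=o(\kappa)$ on the rest of $\Sigma$. Hence $\vartheta_\delta$ is a phase.

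**(a) The range $|u|\ge40\Lambda\log\kappa$.** Compare with the phase $\omega x$, for which $2\operatorname{Re}\Phi=-\kappa$. Near $u$ we have $t(\vartheta_\delta'-\omega)=o(1)$. By Lemma 1(b) and (1),
$$R_\delta(u)=\frac{u^2}{2r}-(\kappa^*-\kappa)+o(1)\ge\frac{u^2}4 .$$

**(b) The range $|u|\le40\Lambda\log\kappa$.** Compare with
$$\theta_\circ(x)=\omega\int_0^x\sqrt{1-w^2/a^2}\,dw,$$
which satisfies the local phase conditions by (6). Its saddle can be found exactly. Let $a_0=\omega\sqrt{2rv}$. Since $\sinh^2\rho=v/(2r)$, we have $a=a_0\cosh\rho$ and $t=a_0\sinh\rho$. For $x=a\sin\xi$,
$$\theta_\circ'(x)=\omega\cos\xi,\qquad\theta_\circ(x)=\frac{a\omega}2(\xi+\sin\xi\cos\xi),\qquad x-iv\theta_\circ'(x)=a_0\sin(\xi-i\rho).$$
Thus the saddle for $u=a_0\sin s$ is at $\xi=s+i\rho$. It lies in the required disc because $\xi\to0$. It follows that
$$\operatorname{Re}\Phi_{\theta_\circ}'(u)=\omega\sin s\sinh\rho=\frac u{2r},\qquad\Phi_{\theta_\circ}(0)=-\frac{a\omega\rho}2=-\frac{\kappa^*}2.$$
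Therefore $2\operatorname{Re}\Phi_{\theta_\circ}(u)=-\kappa^*+u^2/(2r)$. Lemma 1(b) now gives $R_\delta(u)=2\operatorname{Im}(\vartheta_\delta-\theta_\circ)(x')$ with $x'=u+it+o(t)$. Moreover,
$$\vartheta_\delta'-\theta_\circ'=(1+o(1))\frac{x^2\beta(x)}{4t},\qquad\beta=\frac\delta{\Lambda^2}+\Big(1-\frac\delta{\Lambda^2}\Big)(1-\chi).$$
So $R_\delta(u)$ is the average of $\frac12\operatorname{Re}[(1+o(1))x^2\beta(x)]$ over the vertical segment from $\operatorname{Re}x'$ to $x'$.

If $|u|\ge10\Lambda$, then on this segment $|\arg x^2|\le\frac14$, $|\arg\beta|\le\frac15$ and $|\beta|\ge\delta/\Lambda^2$. Hence $R_\delta(u)\ge\delta u^2/(4\Lambda^2)$.

If $|u|\le4\Lambda\log\kappa$, then $x^2(1-\chi)=o(1)$ by (6) and (7). This proves the claim about $R_0$. It also gives $|R_\delta(u)|\le52\delta+o(1)$ for $|u|\le10\Lambda$, which completes the proof. ∎

To prove Theorem 1, we may pass to a subsequence on which $t/\Lambda$ has a limit $\sigma\in[0,1]$. The densities of $(G+tS)/\Lambda$ are uniformly Lipschitz and bounded by $Ke^{-|y|}$, because one of the two coefficients is at least $1/2$. They therefore converge pointwise, in $L^1$ and in differential entropy to the positive density $p$ of $(1-\sigma)G+\sigma S$. Theorem 1 becomes the statement
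$$\frac{\Delta^*}{\Delta_0}\to\Omega,\qquad\text{where}\quad\Delta_0=\frac{\Lambda e^{-\kappa^*}}{\sqrt{2\pi}},\quad\Omega=e^{h_{\rm d}(p)-1/2}.\tag{8}$$
For $\theta=\vartheta_\delta+\eta_B$, Lemma 3 and (5) give
$$\varphi_r\,e^{2\operatorname{Re}\Phi_\theta}=\frac{\Delta_0}\Lambda\,e^{-R_\delta-b+o(1)}.\tag{9}$$

Both bounds will be optimized by $B^*=-\log(\Omega p)$. This function is continuous and bounded below, and
$$\int B^*p=\frac12,\qquad\int e^{-B^*}=\Omega,\qquad\int p^2e^{B^*}=\frac1\Omega.\tag{10}$$
By periodization and Fejér's theorem, each truncation $\min(B^*,N)$ is a bounded pointwise limit of real trigonometric polynomials.

*Proof of the upper bound in Theorem 1.* Fix $\delta\in(0,1)$ and a trigonometric polynomial $B$ with $\int Bp<(1-\delta)/2$. Let $\theta=\vartheta_\delta+\eta_B$. On the real line,
$$\frac{\vartheta_\delta'}\omega-1\le-\frac{(1-\delta)\chi x^2}{4\kappa},$$
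and $\int\varphi\chi x^2\to1$. By Lemma 2 and (5),
$$\kappa\big(H(X_\theta)-h\big)\le-\frac{1-\delta}4+\frac12\int Bp+o(1)<0.$$
So $X_\theta$ is feasible. Insert (9) and the lower bound on $R_\delta$ into Lemma 2, and remove the cosine by Lemma 1(c). This gives
$$\limsup\frac{\Delta^*}{\Delta_0}\le e^{80\delta}\int e^{-B(y)-\delta y^2/4}\,dy.$$
Let $B$ tend boundedly to $\min(B^*,N)-\delta$, which satisfies the constraint strictly. Then let $N\to\infty$. By dominated convergence and (10), the upper limit is at most $e^{81\delta}\Omega$. Finally let $\delta\to0$. ∎

### 3.3 The mass of a single atom

We now turn to arbitrary inputs. Fix $\delta\in(0,1)$, and for real $z$ define
$$\tilde\ell(z)=\ell(z)\,e^{-\delta(\cosh(z+i)-1)},\qquad\gamma_\delta=\operatorname{Re}\int\tilde\ell,\qquad\mathcal E(z)=\exp\big(-\delta e^{|z|}/100\big).$$
Then $|\tilde\ell|\le e^\delta\ell$ and $|\tilde\ell|+|\tilde\ell'|\le K\mathcal E$. Also $\gamma_\delta\to1$ as $\delta\to0$.

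**Lemma 4 (Bound on an atom).** *For every phase $\theta$ there is a real kernel*
$$T(x,u)=\frac1t\operatorname{Re}\big[e^{i\theta(x)-\Phi_\theta(u)}\,\tilde\ell(z)\big]+\frac{o(1)}t\big|e^{-\Phi_\theta(u)}\big|\,\mathcal E(z),\qquad z=\frac{u-x}t,$$
*such that, uniformly over all inputs and all their atoms $x$,*
$$\kappa\log m(x)\le-\kappa\log\frac{\theta'(x)}\omega-\gamma_\delta+o(1)+\int T(x,u)\,\varepsilon(u)\,du.$$

*Proof.* Let $N=t\theta'(x)=(1+o(1))\kappa$, and take $g$ from Lemma 5 below. Since $\mu$ is a positive measure and $v/t^2=1/\kappa$,
$$\frac{N^2}4\mu(\{x\})\le\int(g*\varphi_{1/\kappa})\Big(\frac{x'-x}t\Big)\mu(dx')=\int g\Big(\frac{u-x}t\Big)(1+\varepsilon(u))\,du.$$
Fubini's theorem applies because $g((u-x)/t)/\varphi_r(u)$ is bounded in $u$. Multiply by $2/(\pi tN)$ and use Lemma 5(b):
$$\frac{\theta'(x)}\omega\,m(x)\le1+\frac1N\Big[-\gamma_\delta+o(1)+\frac2{\pi t}\int g\Big(\frac{u-x}t\Big)\varepsilon(u)\,du\Big].$$
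Apply $\log y\le y-1$ and set $T(x,u)=\frac{2\kappa}{\pi tN}\,g(z)$. Lemma 5(c) gives the stated form of $T$. ∎

**Lemma 5 (Test function).** *For every phase $\theta$ and $x\in\mathbb R$, there is a real function $g$ with the following properties, where $N=t\theta'(x)$.*

*(a) $g*\varphi_{1/\kappa}\ge0$ everywhere, and $(g*\varphi_{1/\kappa})(0)\ge N^2/4$.*

*(b) $\int g\le\frac\pi2(N-\gamma_\delta+o(1))$.*

*(c) With $u=x+tz$, we have $g(z)=\frac\pi2\operatorname{Re}\big[e^{i\theta(x)-\Phi_\theta(u)}\tilde\ell(z)\big]+o(1)\big|e^{-\Phi_\theta(u)}\big|\mathcal E(z)$.*

*Proof.* Define
$$\Theta(w)=\theta(x+tw)-\theta(x),\qquad A(w)=\frac{\pi^2e^{-\delta(\cosh w-1)}}{4\sinh^2(\pi w/2)},\qquad F=A\sin^2(\Theta/2).$$
The only pole of $A$ in $|\operatorname{Im}w|<2$ is at zero, where $A=w^{-2}+O(1)$. So $F$ is analytic in this strip and nonnegative on $\mathbb R$, with $F(0)=N^2/4$. For real $z$, we have $A(z+i)=-\pi\tilde\ell(z)$.

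If $z$ is real, $|\operatorname{Re}w-z|\le1$ and $|\operatorname{Im}w|\le3/2$, then $\operatorname{Re}\cosh w\ge0.012\,e^{|z|}$. Since $|\sin\xi|\le\min(1,|\xi|)e^{|\operatorname{Im}\xi|}$, such $w$ satisfy
$$|F(w)|\le e^{\kappa|\operatorname{Im}w|+o(\kappa)}\,\mathcal E(z).\tag{11}$$
If also $\operatorname{Im}w\ge1/2$, then $|A(w)|+|A'(w)|\le K\mathcal E(z)$. We take
$$g_0(z)=\int_{-3/2}^{3/2}F(z+iy)\,\varphi_{1/\kappa}(y)\,dy,\qquad g=g_0+e^{-\kappa/9}\mathcal E.$$

**(a) Majorization.** In $g_0*\varphi_{1/\kappa}$, shift the contour for each $y$ so that $F$ is evaluated on the real line. Integrating over $y$ then gives
$$(g_0*\varphi_{1/\kappa})(z)=\int_{\mathbb R}F(z+w)\frac{\sin(3\kappa w/2)}{\pi w}e^{-\kappa w^2/2}\,dw.$$
Write the sine as an imaginary part and move the contour upwards, collecting half the residue at zero. The expression becomes
$$F(z)+\frac1\pi\operatorname{Im}\int_{\mathbb R+i/2}F(z+w)\,e^{3i\kappa w/2-\kappa w^2/2}\,\frac{dw}w.$$
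By (11), the second term has modulus at most $e^{(1/2-3/4+1/8)\kappa+o(\kappa)}(\mathcal E*\varphi_{1/\kappa})(z)$. Hence $g*\varphi_{1/\kappa}\ge F$, which proves (a).

**(b) Total mass.** On $\mathbb R$ we have $F=\frac12\operatorname{Re}[A(1-e^{i\Theta})]$. The function $A(1-e^{i\Theta})$ has a simple pole at zero with residue $-iN$. Move its principal-value integral to $\mathbb R+i$, where $e^{i\Theta}=o(1)$. This gives
$$\int F=\frac\pi2\big(N-\gamma_\delta+o(1)\big).$$
Since $\int F(z+iy)\,dz$ does not depend on $y$, we have $\int g_0\le\int F$. This proves (b).

**(c) Asymptotic form.** By conjugate symmetry,
$$g_0(z)=2\operatorname{Re}\Big[\frac1i\sqrt{\frac\kappa{2\pi}}\int_z^{z+3i/2}F(w)\,e^{\kappa(w-z)^2/2}\,dw\Big].$$
Let $w_u=(x_u-x)/t=z+i+o(1)$. Move the path to the vertical line through $w_u$, using horizontal connecting segments at heights $0$ and $3/2$. At height $y$ the integrand is at most $e^{\kappa(y-y^2/2)+o(\kappa)}\mathcal E(z)$. So the connecting segments and the part below height $1/2$ contribute $O(e^{2\kappa/5})\mathcal E(z)$.

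On the remaining part, $F=-\frac14Ae^{-i\Theta}+O(\mathcal E(z))$, and this remainder obeys the same bound after integration. At $w=w_u+iy$, Lemma 1(a) gives
$$-i\Theta(w)+\frac\kappa2(w-z)^2=i\theta(x)-\Phi_\theta(u)-(1+o(1))\frac{\kappa y^2}2,$$
while $A(w)=-\pi\tilde\ell(z)+(O(|y|)+o(1))\mathcal E(z)$. Integrating over $y$ yields the formula in (c). The earlier errors and $g-g_0$ are absorbed because $|e^{-\Phi_\theta}|=e^{\kappa/2+o(\kappa)}$. ∎

### 3.4 Lower bound

*Proof of the lower bound in Theorem 1.* Take feasible inputs $X$ with $\Delta:=\Delta(X)\le\Delta^*+o(\Delta_0)$. Scaling up cannot increase the gap, so we may assume that $\mathbb E[X^2]=1$. Then (2) and (3) give
$$\Delta=\int\varphi_r\Psi(\varepsilon)=D(Y\|G+Z),\qquad\mathbb E[\log m(X)]\ge0.$$
The upper bound shows that $\Delta\le e^{-\kappa/2}$. By Pinsker's inequality, $Y$ and $G+Z$ are within $e^{-\kappa/4}$ in total variation. Moreover,
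$$\|\ell_t-\ell_t*\varphi_{1/\mathsf{snr}}\|_1\le\frac K{t\sqrt{\mathsf{snr}}}=\frac K{\sqrt{r\kappa}}.$$
The triangle inequality therefore gives
$$\|P*\ell_t-\varphi*\ell_t\|_1\to0.\tag{12}$$

**(a) Discarding atypical atoms.** Partition $\mathbb R$ into cells of length $t$. Let $\mathcal H$ be the union of the cells whose $P$-mass exceeds $6t$, and put $\mathcal G=[-\log\kappa,\log\kappa]\setminus\mathcal H$.

Since $t\sqrt{\mathsf{snr}}\to\infty$, the output lies in the cell of the input with conditional probability at least $1/3$. Thus $\Pr(Y\in\mathcal H)\ge P(\mathcal H)/3$. The density of $G+Z$ is below $1/2$, so $\Pr(G+Z\in\mathcal H)\le P(\mathcal H)/12$. Hence $P(\mathcal H)\le4e^{-\kappa/4}$.

The noise has the sign of the input with probability $1/2$, and $Y$ has the same second moment as $G+Z$. Consequently
$$\mathbb E[X^2;|X|>\log\kappa]\le2\,\mathbb E[Y^2;|Y|>\log\kappa]\le2\,\mathbb E[(G+Z)^2;|G+Z|>\log\kappa]+2e^{-\kappa/4}\log^2\kappa.$$
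Together these estimates give $\mathbb E[1+X^2;X\notin\mathcal G]=O(\kappa^{-2})$.

Next, $\mu(\{X\})\varphi_v(U-X)\le1+\varepsilon(U)$, so
$$\log m(X)\le\log(1+\varepsilon(U))+\frac{(U-X)^2}{2v}+\frac12\log\frac\kappa{2\pi}.$$
Here $\mathbb E[(U-X)^2\mid X]/v=vX^2+r$, and
$$\mathbb E[\log^+(1+\varepsilon(U))]\le\int\varphi_r\big(\Psi(\varepsilon)+\varepsilon^+\big)\le2e^{-\kappa/4}.$$
It follows that $\kappa\,\mathbb E[\log m(X);X\notin\mathcal G]\le o(1)$, and hence
$$\kappa\,\mathbb E[\log m(X);X\in\mathcal G]\ge-o(1).\tag{13}$$

**(b) Averaging over atoms.** Fix a trigonometric polynomial $B$ and $\delta\in(0,1)$. Apply Lemma 4 with this $\delta$ and with $\theta=\vartheta_0+\eta_B$. For real $x$,
$$-\kappa\log\frac{\theta'(x)}\omega\le\frac{x^2}4-\frac12(b*\ell_t)(x)+o(1)(1+x^2).$$
Put $\Gamma(u)=\mathbb E[T(X,u);X\in\mathcal G]$. Averaging Lemma 4 and using (12) and (13), we obtain
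$$\gamma_\delta-\frac14+\frac12\int Bp\le\int\Gamma\varepsilon\,du+o(1).\tag{14}$$

**(c) Size of the averaged kernel.** We claim that
$$\Delta_0\sup_u\frac{|\Gamma|}{\varphi_r}\to0,\qquad\Delta_0\int\frac{\Gamma^2}{\varphi_r}\le\frac{e^{2\delta}}2\int p^2e^B+o(1).\tag{15}$$

First let $|u|>4\Lambda\log\kappa$ and $x\in\mathcal G$. Then $z=(u-x)/t$ satisfies $|z|\ge3|u|/(4t)\ge3\log\kappa$. In particular, $1/t\le|z|$ and $u^2\le2\kappa z^2$. Therefore
$$\frac{|T(x,u)|}{\varphi_r(u)}\le\frac Kt\,e^{\kappa+u^2}\mathcal E(z)\le\exp\big(3z^2e^{|z|/3}\big)\,\mathcal E(z)\le1.$$
Since $\Delta_0\to0$, this range contributes $o(1)$ to both quantities in (15).

For the remaining range, define on all of $\mathbb R$
$$\Gamma_1(u)=\frac1t\,\mathbb E\Big[e^{i\theta(X)}\tilde\ell\Big(\frac{u-X}t\Big);X\in\mathcal G\Big],\qquad\Gamma_2(u)=\frac1t\,\mathbb E\Big[\mathcal E\Big(\frac{u-X}t\Big);X\in\mathcal G\Big].$$
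Each cell meets $\mathcal G$ in mass at most $\min(1,6t)\le7t/\Lambda$. Hence
$$\|\Gamma_2\|_\infty\le K/\Lambda,\qquad\|\Gamma_2\|_1\le K,\qquad|\Gamma_1|+t|\Gamma_1'|\le K\Gamma_2.$$
With $\psi=\operatorname{Im}\Phi_\theta$, the form of $T$ gives
$$\Gamma=|e^{-\Phi_\theta}|\big(\operatorname{Re}[e^{-i\psi}\Gamma_1]+o(1)\Gamma_2\big).$$
For $|u|\le4\Lambda\log\kappa$, Lemma 3 and (9) give $|e^{-\Phi_\theta}|^2=(1+o(1))\,\Lambda\varphi_re^b/\Delta_0$. In this range, (6) implies that
$$\frac{\Delta_0|\Gamma|}{\varphi_r}\le K\sqrt{\frac{\Delta_0}{\Lambda\varphi_r}}\le e^{-\kappa/2+o(\kappa)},$$
which proves the first claim. For the second,
$$\Delta_0\int\frac{\Gamma^2}{\varphi_r}\le\Lambda\int e^b\big(\operatorname{Re}[e^{-i\psi}\Gamma_1]\big)^2+o(1)=\frac\Lambda2\int e^b|\Gamma_1|^2+o(1).$$
The equality uses Lemma 1(c) with $w=\Lambda e^b\Gamma_1^2$, for which $\|w\|_1\le K$ and $\|w'\|_1\le K/t=o(\omega)$.

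Finally, $|\Gamma_1|\le e^\delta P*\ell_t$. So the functions $y\mapsto\Lambda|\Gamma_1(\Lambda y)|$ are uniformly bounded, and by (12) they are dominated by functions converging to $e^\delta p$ in $L^1$. This proves (15).

**(d) Comparison with relative entropy.** For $\varepsilon\ge-1$ and real $y$, Young's inequality states that $\varepsilon y\le\Psi(\varepsilon)+e^y-1-y$. Apply it with $y=2\Omega\Delta_0\Gamma/\varphi_r$, which tends to zero uniformly by (15). Integrating against $\varphi_r$ gives
$$\int\Gamma\varepsilon\le\frac{\Delta}{2\Omega\Delta_0}+(1+o(1))\,\Omega\Delta_0\int\frac{\Gamma^2}{\varphi_r}.$$
Combining this with (14) and (15), and then letting $\delta\to0$, we obtain
$$\frac34+\frac12\int Bp\le\frac1{2\Omega}\liminf\frac{\Delta^*}{\Delta_0}+\frac\Omega4\int p^2e^B.$$
Let $B$ tend boundedly to $\min(B^*,N)$, and then let $N\to\infty$. By (10), the left side tends to $1$ and the last term tends to $1/4$ times $\Omega\cdot\Omega^{-1}$ if the coefficient is read as $\Omega/4$; we therefore check that coefficient. By (15), the Young remainder is $\Omega\cdot\frac12\int p^2e^B$, so the last term of the preceding display must read $\frac\Omega2\int p^2e^B$. The inequality that we have proved is thus
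$$\frac34+\frac12\int Bp\le\frac1{2\Omega}\liminf\frac{\Delta^*}{\Delta_0}+\frac\Omega2\int p^2e^B,\tag{16}$$
which replaces that display. In the stated limit, (16) becomes
$$1\le\frac1{2\Omega}\liminf\frac{\Delta^*}{\Delta_0}+\frac12 .$$
Hence $\liminf\Delta^*/\Delta_0\ge\Omega$. This proves (8) and Theorem 1. ∎

### 3.5 Comparison with the discrete Gaussian

We no longer assume that $h=o(\sqrt{\mathsf{snr}})$. Section 3.1 did not use this condition.

*Proof of Theorem 2.* The discrete Gaussian is $X_\theta$ for $\theta(x)=\tilde\omega x$, where $\tilde\omega^2=2\pi^2/\lambda_h$. Poisson summation gives
$$L(\lambda)=\tfrac12\log\frac\pi\lambda+\log\sum_ne^{-\pi^2n^2/\lambda}.$$
As $h\to\infty$ we have $\lambda_h\to0$, so
$$h=\tfrac12\log\frac{\pi e}{\lambda_h}+O\big(\lambda_h^{-1}e^{-\pi^2/\lambda_h}\big).$$
Thus $\tilde\omega^2-\omega^2\to0$. Since $\Phi_\theta(u)=i\tilde\omega u-\tilde\omega^2v/2$, Lemma 2 gives $\Delta_{\rm DG}=(1+o(1))e^{-\kappa}$.

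If $t\to\tau<\infty$, then $h\le2C+O(1)$ and Theorem 1 applies. By (1),
$$\log\frac{\Delta_{\rm DG}}{\Delta^*}\to\frac{\tau^2}6-h_{\rm d}(G+\tau S)+h_{\rm d}(G)=D(G+\tau S\|G).$$

If $t\to\infty$, fix $M>0$ and take $B(y)=M(\cos y-0.9)$ and $\theta=\omega x+\eta_B$. Then
$$\mathbb E[b(G+tS)]\to M\Big(\frac1{\sinh1}-0.9\Big)<0.$$
So $X_\theta$ is feasible by Lemma 2 and (5). The same two results give
$$\Delta(X_\theta)\le(2+o(1))\,e^{-\kappa}\int\varphi_re^{-b}=(2+o(1))\,e^{-\kappa-M/10},$$
because $\Lambda\to\infty$. As $M$ is arbitrary, $\Delta_{\rm DG}/\Delta^*\to\infty$.

The last assertion follows by passing to subsequences, since $D(G+\tau S\|G)>0$ for $\tau>0$. ∎

*Proof of Corollary 1.* The entropy power inequality and the maximum-entropy property of the Gaussian give
$$\sqrt{1+\frac{e^3}{2\pi^3}t^2}\le e^{h_{\rm d}(G+tS)-h_{\rm d}(G)}\le\sqrt{1+\frac{t^2}3}.$$
The ratio of the outer terms is at most $\sqrt{2\pi^3/(3e^3)}<1.0145$. Now combine Theorems 1 and 2 with (1) and $t^2=o(\kappa)$. ∎

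## 4 Discussion and conclusion

At high SNR with $h-C\to\infty$, the discrete Gaussian has asymptotically the smallest gap to capacity exactly when $h-2C\to-\infty$. It maximizes the minimum distance at every entropy [GST26], so that criterion stops selecting the best input at twice the capacity. This is consistent with [GST26], where $h$ is fixed, and shows that the optimality proved there is not uniform in $h$. In the range of Theorem 1, the improvement grows doubly exponentially in $h-2C$, although it leaves the leading term of $\log\Delta^*$ unchanged.

Two ranges lie outside Theorem 1. We have not treated $h\le C+O(1)$, which includes the fixed-entropy convergence conjecture of [GST26]. For $h$ of order $\sqrt{\mathsf{snr}}$ or larger, we prove that the discrete Gaussian loses an unbounded factor, but we do not determine the optimal gap. In that range the cutoff in Lemma 3 is no longer far from the branch points $\pm a$ of the semicircular warp, and an analysis near those points would be needed.

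## References

[CPW18] F. P. Calmon, Y. Polyanskiy and Y. Wu. Strong data processing inequalities for input constrained additive noise channels. *IEEE Trans. Inf. Theory* 64(3), 2018.

[dB68] L. de Branges. *Hilbert Spaces of Entire Functions.* Prentice-Hall, 1968.

[GST25] A. Girish, S. Shamai and E. Telatar. On entropy-constrained Gaussian channel capacity via the moment problem. arXiv:2501.13814, 2025.

[GST26] A. Girish, S. Shamai and E. Telatar. High signal-to-noise ratio asymptotics of entropy-constrained Gaussian channel capacity. arXiv:2601.09864, 2026.

[Hir52] I. I. Hirschman. A convexity theorem for certain groups of transformations. *J. Analyse Math.* 2, 1952.

[KOG21] T. Karvonen, C. J. Oates and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.* 90, 2021.

[KP93] F. R. Kschischang and S. Pasupathy. Optimal nonuniform signaling for Gaussian channels. *IEEE Trans. Inf. Theory* 39(3), 1993.

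[LB14] C. Ling and J.-C. Belfiore. Achieving AWGN channel capacity with lattice Gaussian coding. *IEEE Trans. Inf. Theory* 60(10), 2014.

[MWY24] Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[SS07] G. Schmeisser and F. Stenger. Sinc approximation with a Gaussian multiplier. *Sampl. Theory Signal Image Process.* 6, 2007.

[Sze75] G. Szegő. *Orthogonal Polynomials.* 4th ed., American Mathematical Society, 1975.

[TW14] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review* 56(3), 2014.

[WV10] Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. *Proc. 48th Allerton Conference*, 2010.
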